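# The Temperature of a Universal Scheme for Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Lempel-Ziv scheme of Farias, Moallemi, Van Roy and Weissman is meant to minimize average cost in an unknown Markov environment, yet it plans with a discount factor $\alpha<1$. We ask what it does as the discounting is removed. At $\alpha=1$ it solves a different problem: its trajectory acquires the statistics of the randomized policy that maximizes entropy per unit cost. For $\alpha$ near 1 it follows, $m$ steps before the end of a phrase, the entropy-regularized optimal policy at temperature $\theta^*\alpha^m$, for an explicit $\theta^*$. We deduce its limiting cost over $T$ steps for every limit of $(1-\alpha)\log T$, and show that it is universally optimal exactly when $1\ll 1/(1-\alpha)\ll\log T$. No forced exploration is needed. The excess average cost can be made $O((\log\log T)^4/\log T)$, which is best possible for the scheme up to the $\log\log$ factors.**

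## I. Introduction

Discounting is often introduced into an average cost problem for convenience, on the understanding that a discount factor closer to 1 can only be more faithful to the objective. We show that for the learning scheme of [1] this is false, and we determine what happens instead. We begin with the model.

Observations $X_t$ and actions $A_t$ lie in finite sets $\mathbb X$ and $\mathbb A$, with $|\mathbb A|\ge2$. The state is $S_t=(X_{t-K+1}^t,A_{t-K+1}^{t-1})$, and given the past, $X_{t+1}$ has law $P(\cdot|S_t,A_t)$. The controller knows neither $P$ nor $K$. At time $t$ it pays $g(X_t)\in[0,g_{\max}]$.

*Assumption 1:* The initial state lies in a set $\mathbb S$ that no action can leave, and in which every state can be reached from every other. The optimal average cost $\lambda^*$ on $\mathbb S$ is positive.

The first condition is weaker than the positivity of $P$ assumed in [1]. The second can be arranged by adding a constant to $g$.

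*Example 1:* Let $\mathbb X=\mathbb A=\{1,2\}$ and $g(x)=x$. Let $X_{t+1}$ be $A_t$ passed through a binary symmetric channel with crossover probability $p<1/2$. It is optimal always to send 1. Yet with $p=0$, no exploration and $\alpha=1$, the scheme sends the letter 2 with limiting frequency $(3-\sqrt5)/2\approx0.382$. This is the frequency that achieves Shannon's capacity [3] for a telegraph whose letters have durations 1 and 2.

Theorem 2 extends this example to every environment satisfying Assumption 1. It follows from Theorem 1, which describes the actions of the scheme for all $\alpha$ near 1. Theorem 3 gives the limiting cost throughout the transition from maximizing entropy per unit cost to minimizing cost. Theorem 4 identifies the discount factors for which the scheme is universal, and Theorem 5 gives its rate of convergence.

The closest earlier work concerns the scheme itself, which is built on the parsing of [4]. In [1], optimality is proved for a variant with limited depth. The journal version [2] removes the depth limit, under a weaker connectivity assumption than ours. It uses a fixed $\alpha$ close enough to 1 for the given environment, together with forced exploration that decays no faster than a small, environment-dependent power of $1/\log t$. It also sketches a doubling scheme in which $\alpha\to1$ sufficiently slowly. We find the exact range of admissible speeds, dispense with exploration, and obtain the sharp power of $\log T$ in the rate. This rate is a statement about the Lempel-Ziv scheme. Methods that select among explicit state representations attain polynomial rates [5].

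In a known deterministic environment, the scheme resembles repeated extension of the cheapest leaf of a tree, as in Varn coding [6] and optimistic planning [7]. That accounts for Example 1 with $p=0$, but it does not cover unknown stochastic dynamics. Grill et al. [8] showed that the explicit exploration bonuses of tree search make visit counts track a regularized policy. In our setting there is no bonus, and the temperature is set by the environment. Entropy-regularized control is treated in [9], and algorithms designed to maximize trajectory entropy are given in [10]. Our Lemma 5 is a weighted form of Ziv's inequality [11], and the proof of Theorem 5 uses optimism in the manner of [12].

Section II solves the relevant problems for known $P$, and Section III recalls the scheme. Section IV determines its behavior. Section V draws the consequences for the choice of $\alpha$, and Section VI lists open questions.

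## II. Classical Solution

Logarithms are natural, and $B=|\mathbb X||\mathbb A|$. We write $sax$ for the state that follows $s$ after action $a$ and observation $x$, and $g(s)$ for the cost of the last observation in $s$. Set $Ph(s,a)=\sum_xP(x|s,a)h(sax)$.

Let $V_\alpha=g+\alpha\min_aPV_\alpha$ be the discounted value function on $\mathbb S$. As $\alpha\uparrow1$, the difference $V_\alpha-\lambda^*/(1-\alpha)$ converges to a function $h_0$ [13, Chs. 8 and 10]. Hence the nonnegative gaps $\Delta_\alpha=g+\alpha PV_\alpha-V_\alpha$ converge to
$$\Delta(s,a)=g(s)-\lambda^*+Ph_0(s,a)-h_0(s)\ge0.\tag{1}$$

Let $H_P(s,a)$ be the entropy of $P(\cdot|s,a)$. The soft Bellman equation at temperature $\theta>0$ is
$$\Lambda(\theta)+h_\theta(s)=g(s)-\theta\log\sum_a\exp\big(H_P(s,a)-Ph_\theta(s,a)/\theta\big).\tag{2}$$
We normalize $h_\theta$ to vanish at one fixed state. Let $\pi_\theta(a|s)$ be proportional to the $a$th term of the sum, and put $p_\theta(a,x|s)=\pi_\theta(a|s)P(x|s,a)$. This kernel defines an irreducible chain on $\mathbb S$. Denote by $c(\theta)$ its average cost and by $H(\theta)$ the entropy rate of its action-observation sequence.

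Whenever $P(x|s,a)>0$, equation (2) can be rearranged as
$$g(s)-\Lambda(\theta)=-\theta\log p_\theta(a,x|s)+h_\theta(s)-h_\theta(sax)+\xi_\theta(s,a,x),\tag{3}$$
where
$$\xi_\theta(s,a,x)=\theta H_P(s,a)+\theta\log P(x|s,a)+h_\theta(sax)-Ph_\theta(s,a)$$
has mean zero under $P(\cdot|s,a)$.

*Lemma 1:* Equation (2) has a unique normalized solution, with the following properties.

(a) The map $\theta\mapsto h_\theta$ is bounded and has bounded variation on every interval $(0,\bar\theta]$.

(b) $\Lambda(\theta)=c(\theta)-\theta H(\theta)$ is the minimum, over stationary randomized policies, of average cost minus $\theta$ times entropy rate.

(c) $H$ is continuous and nondecreasing, with values in $(0,\log B]$. Moreover $\Lambda'=-H$ and $\lambda^*-\theta\log B\le\Lambda(\theta)\le\lambda^*$.

(d) $c(\theta)>\lambda^*$ unless $\Delta\equiv0$.

*Proof:* The right side of (2) is the minimum over distributions $\pi$ on $\mathbb A$ of
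$$g(s)+\sum_a\pi(a)\big[\theta\log\pi(a)-\theta H_P(s,a)+Ph_\theta(s,a)\big].$$
It is therefore a dynamic programming operator whose one-step costs are bounded in absolute value by $g_{\max}+\theta\log B$. The span of each associated discounted value function is at most twice this bound times the largest mean hitting time under uniformly random actions. A subsequential limit, as the discount factor tends to 1, solves (2) and obeys the same span bound.

Take any stationary policy $\pi$ with an invariant law $\nu$, average cost $c_\pi$ and entropy rate $H_\pi$. Averaging (3) gives
$$c_\pi-\theta H_\pi-\Lambda(\theta)=\theta\sum_s\nu(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$
This proves (b), and shows that any two solutions have the same $\Lambda(\theta)$ and $\pi_\theta$. By (3), the difference of their functions $h_\theta$ is harmonic for an irreducible chain, and so is zero.

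Uniqueness and boundedness imply continuity in $\theta$. By (b), $\Lambda$ is concave with the continuous supergradient $-H$, and (c) follows. Averaging (1) under $\pi_\theta$, which uses every state and action, gives (d).

Finally, (2) makes each function $\theta\mapsto h_\theta(s)$ definable in the real field with exponentiation. This structure is o-minimal [14], so a definable function of one variable is monotone on each of finitely many intervals partitioning its domain [15, Ch. 3]. With boundedness, this proves (a). ∎

The function $\Lambda$ decreases strictly from $\lambda^*$, and $\Lambda(\theta)\le g_{\max}-\theta\log2$. It thus has a unique zero $\theta^*>0$. By (b), **$\pi_{\theta^*}$ maximizes entropy rate divided by average cost**, and the maximum is $1/\theta^*$. We extend $c$ continuously by $c(0)=\lambda^*$.

## III. The Universal Scheme

The scheme divides time into phrases. The context $v_t$ is the string of observations and actions from the start of the current phrase through $X_t$. The length $|v|$ of a context is its number of observations. A context of length at least $K$ determines a state, and we apply functions of the state directly to such contexts.

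The scheme stores a count $N(v)$ and a value $\hat J(v)$ for every context. It uses
$$N(va)=\sum_xN(vax),\qquad \hat P(x|v,a)=\frac{N(vax)+1}{N(va)+|\mathbb X|},\qquad \hat Q(v,a)=\sum_x\hat P(x|v,a)\hat J(vax).$$

**Algorithm 1** (from [1]). The inputs are $\alpha$ and exploration probabilities $\{\gamma_i\}$. Initially $N\equiv0$ and $\hat J\equiv0$. At each time $t$, observe $X_t$ and proceed as follows.

1. If $N(v_t)>0$, choose $A_t$ uniformly with probability $\gamma_{N(v_t)}$. Otherwise choose $A_t\in\operatorname{argmin}_a\hat Q(v_t,a)$.
2. If $N(v_t)=0$, choose $A_t$ uniformly and end the phrase. For each context $u$ that is a prefix of $v_t$, longest first, increment $N(u)$ and set $\hat J(u)\leftarrow g(u)+\alpha\min_a\hat Q(u,a)$.

Ties may be broken by any rule based on the past. We allow $\alpha\in[1/2,1]$ and write $\beta=1-\alpha$.

*Assumption 2:* $\gamma_i\log i\to0$.

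This covers the schedules of [1, Theorem 2], and also $\gamma\equiv0$.

Call $v$ visited if $N(v)>0$. Each phrase creates one visited context, so $N(v)$ is the number of visited contexts that equal or extend $v$. A visited context always satisfies
$$\hat J(v)=g(v)+\alpha\min_a\hat Q(v,a),\qquad N(v)=1+\sum_aN(va).\tag{4}$$
Some action has $N(va)\le(N(v)-1)/2$, so induction gives
$$0\le\hat J(v)\le g_{\max}\min\{1/\beta,\ \log_2(N(v)+1)\}.\tag{5}$$

It may help to see informally why a temperature appears. When $\alpha=1$, the value $\hat J(v)$ estimates the cost of leaving the tree, which grows like a multiple of $\log N(v)$. The greedy rule keeps the values of the actions level. It therefore makes differences in cost proportional to differences in log-counts, as in a Gibbs distribution.

## IV. Analysis

Consider a run of $T$ steps, with $T$ large. The letter $C$ denotes constants that depend only on the environment. "With high probability" means with probability at least $1-CT^{-2}$. The discount factor is fixed during a run, but it may depend on $T$. Almost sure statements will follow from the Borel-Cantelli Lemma, however the runs for different $T$ are coupled. Put
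$$\epsilon_T=\frac{(\log\log T)^2}{\sqrt{\log T}}+\sup_{i\ge\sqrt{\log T}}\gamma_i\log(i+1),\qquad \delta=\beta\log\frac1\beta+\epsilon_T,\qquad\eta=\beta+\frac1{\log T},$$
with $\delta=\epsilon_T$ if $\beta=0$. Then $\eta\le3/4$ and $\eta\log(1/\eta)\le\delta$.

Completed phrases are distinct, so the number of phrases is at most a deterministic $\bar n\le CT/\log T$. Every prefix of the unfinished phrase is a completed phrase, so its length is at most $\sqrt{2T}$.

A subscript $t$ on a table indicates its contents when $A_t$ is chosen. Let
$$I^+=\{t\le T:\ |v_t|\ge K,\ N_t(v_t)>0\},$$
and let $I$ be the part of $I^+$ that lies in completed phrases. Then $T-|I|\le CT/\log T$. The times of $I^+$ in one phrase form an interval, which we call a segment.

For $t\in I$, let $t+m_t$ be the last time of its phrase, so that $m_t\ge1$. Define
$$\theta_m=\theta^*\alpha^m,\qquad\vartheta_t=\theta_{m_t},\qquad w_t=\begin{cases}1,&|v_t|=K,\\ \beta,&|v_t|>K.\end{cases}$$
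Unless indicated otherwise, sums over $t$ run over $I$. We have $\sum_tw_t\le\bar n+\beta T\le C\eta T$. Since $\alpha^i+\beta\sum_{j<i}\alpha^j=1$, every sequence $\{y_t\}$ satisfies
$$\sum_tw_t\sum_{j=0}^{m_t-1}\alpha^jy_{t+j}=\sum_ty_t.\tag{6}$$

We first control the estimation errors. Attach to each pair $(v,a)$ with $|v|\ge K$ an independent list of i.i.d. samples from $P(\cdot|v,a)$. Whenever $a$ is chosen at $v$ in step 1, read the next observation from this list. This does not change the law of the process.

Let $\hat P^{(k)}$ be the estimate formed from the first $k$ entries of a list. Let $Y(v)$ be the least $y\ge1$ such that
$$\|\hat P^{(k)}(\cdot|v,a)-P(\cdot|v,a)\|_1^2\le y\,\frac{\log(k+2)}{k+1}\quad\text{for all }a\text{ and all }k\ge0.$$
Let $Z_D(v)$ be the maximum of $Y$ over $v$ and its extensions by fewer than $D$ steps. Define
$$\mathrm{err}(v,a)=\Big|\hat Q(v,a)-\sum_xP(x|v,a)\hat J(vax)\Big|.$$
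By (5), with $k=N(va)$,
$$\mathrm{err}(v,a)\le C\min\big\{\log(k+2),\ \sqrt{Y(v)}\,f(k)\big\},\qquad f(k)=\frac{\log^{3/2}(k+2)}{\sqrt{k+1}}.\tag{7}$$
Note that $f(k)\le C(k+1)^{-1/3}$. We abbreviate $\mathrm{err}_t=\mathrm{err}_t(v_t,A_t)$ and $k_t=N_t(v_tA_t)$.

*Lemma 2:* (a) For each $D\ge1$, with high probability $\sum_tZ_D(v_t)\le CDT$.

(b) For some constant $c_0>0$, we have $\mathbb E\sum_ve^{c_0Y(v)}\le C\bar n$, where the sum is over contexts of length at least $K$ visited by time $T$.

*Proof:* For $k\ge1$, the estimate $\hat P^{(k)}$ is within $2|\mathbb X|/(k+1)$ of the empirical distribution in $\ell_1$. For large $y$, Hoeffding's inequality therefore gives
$$\Pr(Y(v)>y)\le2B\sum_{k\ge1}(k+2)^{-y/(4|\mathbb X|^2)}.$$
Hence $\mathbb Ee^{c_0Y(v)}\le2$ for some $c_0>0$, and $\mathbb Ee^{c_0Z_D(v)}\le2B^D\le(2B)^D$.

Fix a context of length $L$, and divide its prefixes $v$ of length at least $K$ into classes according to $|v|$ modulo $D$. Within a class the variables $Z_D(v)$ are independent. Hölder's inequality gives
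$$\mathbb E\exp\Big(\frac{c_0}D\sum_vZ_D(v)\Big)\le(2B)^L.$$
There are at most $B^L$ contexts of length $L$. By Markov's inequality, with probability at least $1-T^{-2}$, every context of every length $L$ satisfies
$$\frac{c_0}D\sum_vZ_D(v)\le L\log(4B^2)+2\log T.$$
Summing over the phrases proves (a).

The lists at $v$ are not read until $v$ has been visited. The event that $v$ is visited by time $T$ is therefore independent of $Y(v)$, which proves (b). ∎

The next lemma says that the scheme predicts its own costs correctly.

*Lemma 3:* With high probability,
$$\Big|\sum_tg(X_t)-\sum_tw_t\hat J_t(v_t)\Big|\le C\epsilon_TT.$$

*Proof:* By (4), for $t\in I^+$,
$$g(X_t)=\hat J_t(v_t)-\alpha\hat J_t(v_{t+1})+\zeta_t+R_t.\tag{8}$$
Here $\zeta_t=\alpha[\hat J_t(v_{t+1})-\sum_xP(x|v_t,A_t)\hat J_t(v_tA_tx)]$ has mean zero given the history through $A_t$, and
$$|R_t|\le\mathrm{err}_t+C\log(N_t(v_t)+1)\,\mathrm I\{\text{the scheme explores at }t\}.$$
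The tables are constant during a phrase, and $\hat J_t(v_{t+1})=0$ when $m_t=1$. The first two terms on the right of (8) therefore sum over $I$ to $\sum_tw_t\hat J_t(v_t)$.

All terms are $O(\log T)$, so passing between $I$ and $I^+$ changes a sum by $O(\sqrt T\log T)$. Azuma's inequality on $I^+$ gives $|\sum_t\zeta_t|\le C\sqrt T\log^{3/2}T$ with high probability. Up to an error of the same order, it also lets us replace the exploration indicators by $\gamma_{N_t(v_t)}$. Each value of $N_t(v_t)$ occurs at most $\bar n$ times. Splitting at $N_t(v_t)=\sqrt{\log T}$ bounds the exploration terms by $C\epsilon_TT$.

Each value of $k_t$ occurs at most $|\mathbb A|\bar n$ times. Splitting at $k_t=\log T$ gives $\sum_tf(k_t)^2\le CT(\log\log T)^4/\log T$. Now (7), Lemma 2(a) with $D=1$, and the Cauchy-Schwarz inequality give $\sum_t\mathrm{err}_t\le C\epsilon_TT$. ∎

We next bound the value of a context in terms of its count. For $m\ge0$ and $N\ge1$, define
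$$\Phi_m(N)=\theta_m\log N+\sum_{j=0}^{m-1}\alpha^j\Lambda(\theta_{m-j}),\qquad\Phi(N)=\inf_m\Phi_m(N).$$

*Lemma 4:* With high probability,
$$\sum_tw_t\hat J_t(v_t)\le\sum_tw_t\Phi(N_t(v_t))+C\delta T.$$

*Proof:* Set $D=\lceil\eta^{-2}\rceil$. Freeze the tables at any time up to $T$. Fix $m\ge0$ and a visited context $v$ with $|v|\ge K$, and write $Z=Z_D(v)$. We claim that
$$\hat J(v)\le\Phi_m(N(v))+C\log(Z/\eta).\tag{9}$$
By (5), all values are at most $C/\eta$. We may thus assume that $\Phi_m(N(v))\le C/\eta$.

Run an auxiliary random walk on the frozen tree. Let $u_0=v$ and $u_{j+1}=u_ja_jx_j$, where $(a_j,x_j)$ is drawn from $p_{\theta'_j}(\cdot|u_j)$ and $\theta_j'=\theta_{\max(m-j,0)}$. Put $M=(Z/\eta)^3$. Let $\tau$ be the first $j\ge1$ such that
$$j=D,\quad\text{or}\quad N(u_j)=0,\quad\text{or}\quad N(u_{j-1}a_{j-1})<M.$$
With expectations taken over this walk only, set
$$G=\mathbb E\sum_{j<\tau}\alpha^jg(u_j),\qquad W=\mathbb E\sum_{j<\tau}\alpha^j.$$

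A minimum is at most an average, so iterating (4) gives
$$\hat J(v)\le G+\mathbb E\sum_{j<\tau}\alpha^j\mathrm{err}(u_j,a_j)+\mathbb E\,\alpha^\tau\hat J(u_\tau).$$
If $N(u_ja_j)\ge M$, then $\mathrm{err}(u_j,a_j)\le C\eta$ by (7). Otherwise $j=\tau-1$, and both this error and $\hat J(u_\tau)$ are at most $C\log(M+2)$. If $N(u_\tau)=0$, then $\hat J(u_\tau)=0$. If $\tau=D$, then
$$\alpha^\tau\hat J(u_\tau)\le\frac{C}{\eta D}\sum_{j<\tau}\alpha^j\le C\eta\sum_{j<\tau}\alpha^j.$$
Consequently,
$$\hat J(v)\le G+C\eta W+C\log(Z/\eta).\tag{10}$$

To bound $G$, apply (3) at temperature $\theta_j'$ in step $j$. The terms $\xi$ have mean zero. The terms involving $h$ contribute at most $C$, by summation by parts and Lemma 1(a), since $\alpha^j$ and $\theta_j'$ are monotone. We have $\Lambda(\theta_j')\ge0$, with equality for $j\ge m$, and also $\alpha^j\theta_j'\le\theta_m$. Hence
$$G\le\sum_{j<m}\alpha^j\Lambda(\theta_{m-j})+\theta_m\,\mathbb E\Big[-\sum_{j<\tau}\log p_{\theta_j'}(a_j,x_j|u_j)\Big]+C.$$
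The expectation is the entropy of $u_\tau$. Since $u_\tau$ is a child of one of $N(v)$ visited contexts, this entropy is at most $\log(BN(v))$. Thus $G\le\Phi_m(N(v))+C\le C/\eta$.

On the other hand, (1) and summation by parts give $G\ge\lambda^*W-C$. Therefore $W\le C/\eta$, and (10) proves (9).

Take the infimum over $m$ in (9), and use $\log Z\le3\log(1/\eta)+\eta^3Z$. By Lemma 2(a), the weighted sum of the error terms is at most $C\eta T\log(1/\eta)+C\eta^3DT\le C\delta T$. ∎

Let $n(v,m)$ be the number of completed phrases that extend $v$ by exactly $m$ steps. For $|v|\ge K$, $m\ge1$ and $n(v,m)>0$, define
$$q(a,x|v,m)=\frac{n(vax,m-1)}{n(v,m)}.$$
This is the empirical law of $(A_t,X_{t+1})$ over the times with $v_t=v$ and $m_t=m$. For $0<\rho\le2$, put
$$\mathcal E=-\sum_t\vartheta_t\log q(A_t,X_{t+1}|v_t,m_t),\qquad\mathcal E_\rho=-\sum_t\vartheta_t\log p_{\rho\vartheta_t}(A_t,X_{t+1}|S_t).$$
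Then
$$\mathcal E_\rho-\mathcal E=\sum_{v,m}n(v,m)\,\theta_m\,\mathrm{KL}\big(q(\cdot|v,m)\,\|\,p_{\rho\theta_m}(\cdot|v)\big)\ge0.\tag{11}$$

*Lemma 5:* On every sample path, $\sum_tw_t\vartheta_t\log N_t(v_t)\le\mathcal E+C\delta T$.

*Proof:* Phrases are distinct, so $n(u,0)=1$ for each completed phrase $u$. The product of the factors $q$ from time $t$ to the end of its phrase thus telescopes to $1/n(v_t,m_t)$. Since $\alpha^j\vartheta_{t+j}=\vartheta_t$, identity (6) gives
$$\mathcal E=\sum_tw_t\vartheta_t\log n(v_t,m_t).$$

Let $n(v)=\sum_{m\ge1}n(v,m)$, the number of $t\in I$ with $v_t=v$. Then $N_t(v_t)\le n(v_t)$. Two uses of $\log z\le z$ give
$$\log\frac{n(v)}{n(v,m)}\le\frac{n(v)}{m^2\,n(v,m)}+2\log\frac1\eta+2\eta m.$$
We sum this with the weights $w_t\vartheta_t$. Over the times with $v_t=v$, which share the same $w_t$, the first term averages at most $\sum_mm^{-2}<2$. The first two terms therefore contribute at most $C\eta T\log(1/\eta)$. The third contributes at most $C\eta T$, because (6) gives
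$$\sum_tw_t\alpha^{m_t}m_t\le\sum_tw_t\sum_{j<m_t}\alpha^j=|I|.\qquad∎$$

*Lemma 6:* For each $\rho\in(0,2]$, with high probability,
$$\Big|\sum_t\big[g(X_t)-\Lambda(\rho\vartheta_t)\big]-\rho\,\mathcal E_\rho\Big|\le C\epsilon_TT.$$

*Proof:* Sum (3) at the temperatures $\rho\vartheta_t$. By Lemma 1(a), the terms involving $h$ contribute $O(1)$ per segment.

The terms $\xi$ need care, because $m_t$ depends on the future. Fix a candidate set of at most $\bar n$ phrase endpoints. It determines a set $I$ and numbers $m_t$, and the corresponding sum of the terms $\xi$ is a martingale with bounded increments. There are at most
$$(eT/\bar n)^{\bar n}\le\exp(CT\log\log T/\log T)$$
candidate sets. By Azuma's inequality and a union bound, with high probability all of these sums are at most $CT\sqrt{\log\log T/\log T}$ in absolute value. ∎

Lemmas 3–5 bound the cost from above by an entropy, and Lemma 6 expresses it as a cross entropy. The two must therefore nearly agree. We also record the slack
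$$\Gamma=\sum_tw_t\big[\Phi_{m_t}(N_t(v_t))-\Phi(N_t(v_t))\big]\ge0.$$

*Theorem 1:* Under Assumptions 1 and 2, with high probability,
$$\sum_{|v|\ge K,\ m\ge1}n(v,m)\,\theta_m\,\mathrm{KL}\big(q(\cdot|v,m)\,\|\,p_{\theta^*\alpha^m}(\cdot|v)\big)+\Gamma\le C\delta T.\tag{12}$$
Moreover, if $\alpha\to1$ as $T\to\infty$, then with probability 1,
$$\frac1T\sum_{t=1}^Tg(X_t)-\frac1T\sum_{t\in I}c(\theta^*\alpha^{m_t})\to0.\tag{13}$$

*Proof:* By (6),
$$\sum_tw_t\Phi_{m_t}(N_t(v_t))=\sum_tw_t\vartheta_t\log N_t(v_t)+\sum_t\Lambda(\vartheta_t).$$
Using Lemma 6 for the left inequality and Lemmas 3–5 for the right, we obtain
$$\mathcal E_1-C\delta T\le\sum_t\big[g(X_t)-\Lambda(\vartheta_t)\big]\le\mathcal E-\Gamma+C\delta T.\tag{14}$$
Together with (11), this proves (12).

Now let $\alpha\to1$, so that $\delta\to0$. The middle term of (14) is then $\mathcal E+o(T)$. For fixed $\rho$, Lemma 6 and (11) give $\sum_t[g(X_t)-\Lambda(\rho\vartheta_t)]\ge\rho\mathcal E-o(T)$. Subtracting, and using the concavity of $\Lambda$,
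$$(\rho-1)\mathcal E-o(T)\le\sum_t\big[\Lambda(\vartheta_t)-\Lambda(\rho\vartheta_t)\big]\le(\rho-1)\sum_t\vartheta_tH(\rho\vartheta_t).$$
Being bounded, monotone and continuous, $H$ is uniformly continuous. Letting $\rho\to1$ through rationals from both sides yields $\mathcal E=\sum_t\vartheta_tH(\vartheta_t)+o(T)$. Since $c(\theta)=\Lambda(\theta)+\theta H(\theta)$, this proves (13). ∎

In other words, the temperature rises geometrically along each phrase and reaches $\theta^*$ at its end. Without discounting, it is constant.

*Theorem 2:* Let $\alpha=1$. With probability 1, every finite string of observations and actions occurs with limiting frequency equal to its stationary probability under $\pi_{\theta^*}$, the policy of maximal entropy per unit cost. In particular, the average cost converges to $c(\theta^*)$. This exceeds $\lambda^*$ unless every policy is optimal.

*Proof:* By (12) and the Pinsker and Cauchy-Schwarz inequalities,
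$$\sum_{v,m}n(v,m)\,\|q(\cdot|v,m)-p_{\theta^*}(\cdot|v)\|_1=o(T).$$
Let $b$ be a string $(x^L,a^{L-1})$ with $L\ge K$ and final state in $\mathbb S$, and let $F_T(b)$ count its occurrences up to time $T$. All but $o(T)$ of them are suffixes of contexts $v_t$ with $t\in I$. Summing over the contexts that end in $b$ gives
$$F_T(bax)=p_{\theta^*}(a,x|b)\,F_T(b)+o(T).$$
With $L=K$, this shows that every limit point of the state frequencies is invariant for $p_{\theta^*}$. It therefore equals the unique stationary law. Induction on $L$ handles longer strings. The last claim follows from Lemma 1(d) and (1). ∎

In Example 1 with $p=0$, the equation $\Lambda(\theta^*)=0$ reads $e^{-1/\theta^*}+e^{-2/\theta^*}=1$. Its two terms are the probabilities of the two letters, which gives the frequency stated there.

## V. Limiting the Planning Horizon

To evaluate (13), we need the lengths of the phrases. Define
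$$\theta(y)=\theta^*e^{-y},\qquad\sigma(y)=\int_0^yH(\theta(y'))\,dy',\qquad\kappa_c=\sigma(\infty)=\int_0^{\theta^*}\frac{H(\theta)}\theta\,d\theta.$$
Let $r(z)=\sigma^{-1}(z)$ for $0\le z<\kappa_c$, and $r(z)=\infty$ for $z\ge\kappa_c$.

*Theorem 3:* Suppose that $\alpha\to1$ and $(1-\alpha)\log T\to\kappa\in[0,\infty]$. With probability 1,
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tg(X_t)=\begin{cases}c(\theta^*),&\kappa=0,\\[4pt] \displaystyle\frac1{r(\kappa)}\int_0^{r(\kappa)}c(\theta^*e^{-y})\,dy,&0<\kappa<\kappa_c,\\[10pt] \lambda^*,&\kappa\ge\kappa_c.\end{cases}$$
The same holds along any subsequence of values of $T$.

*Proof:* Put $y_t=\beta m_t$, so that $\vartheta_t=\theta(y_t)+O(\beta)$ uniformly. By (13), it suffices to find the limit on $[0,\infty]$ of the empirical law of $\{y_t:t\in I\}$. We show that in the three cases it is, respectively, the point mass at 0, the uniform law on $[0,r(\kappa)]$, and the point mass at $\infty$. When $\beta=0$ all $y_t$ vanish, so we assume $\beta>0$.

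A segment has at most $R/\beta$ times with $y_t\le R$. If $\kappa=\infty$, the total number of such times is at most $\bar nR/\beta=o(T)$, as required. Assume from now on that $\kappa<\infty$.

Since $\Lambda$ is bounded and Lipschitz on $(0,\theta^*]$, a Riemann sum approximation gives $\beta\Phi_m(N)=\Psi(\beta m,\beta\log N)+o(1)$, uniformly in $m\ge0$ and $1\le N\le T$. Here
$$\Psi(y,z)=\theta(y)z+\int_0^ye^{y'-y}\Lambda(\theta(y'))\,dy'=\Lambda(\theta(y))+\theta(y)\big(z-\sigma(y)\big),$$
where we integrated by parts using $\Lambda'=-H$ and $\Lambda(\theta^*)=0$. The function $\Psi$ extends continuously to $[0,\infty]\times[0,\kappa+1]$, and
$$\partial_y\Psi(y,z)=\theta(y)\big(\sigma(y)-z\big).$$
Hence $\Psi(\cdot,z)$ has the unique minimizer $r(z)$, which is continuous as a map into $[0,\infty]$.

Let $z_t=\beta\log N_t(v_t)$. Fix $\varepsilon>0$, and call $t$ bad if $|e^{-y_t}-e^{-r(z_t)}|\ge\varepsilon$. By compactness there is $\varepsilon'>0$ such that, for large $T$, each bad $t$ contributes at least $\varepsilon'w_t/\beta$ to $\Gamma$. By (12), $\Gamma=o(T)$. So there are $o(T)$ bad times, and only $o(\beta T)$ segments begin at a bad time.

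We have $z_t\le\beta\log T\to\kappa$. If $r(\kappa)<\infty$, it follows that
$$\#\{t\in I:y_t>R\}=o(T)\quad\text{for every }R>r(\kappa).\tag{15}$$
This settles the case $\kappa=0$.

Let $\kappa>0$. At most $B^KT/\log^2T=o(\beta T)$ segments begin with $N_t(v_t)<T/\log^2T$. All others begin with $z_t=\kappa+o(1)$. The length $L$ of a segment in $I$ is the value of $m_t$ at its first time. Therefore, apart from $o(\beta T)$ exceptional segments,
$$|e^{-\beta L}-e^{-r(\kappa)}|<2\varepsilon.$$
For each fixed $R$, the exceptional segments contain $o(T)$ times with $y_t\le R$.

In any segment, $y_t$ takes each of the values $\beta,2\beta,\dots,\beta L$ once. If $r(\kappa)=\infty$, the fraction of times with $y_t\le R$ in a nonexceptional segment is at most $R/\log(1/2\varepsilon)$. If $r(\kappa)<\infty$, then by (15) the exceptional segments contain only $o(T)$ times in all, and the others have $\beta L$ close to $r(\kappa)$. Letting $\varepsilon\to0$ completes both cases. ∎

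In Example 1 with $p>0$, the function $H$ is bounded away from zero, so $\kappa_c=\infty$. By Lemma 1(d), every finite $\kappa$ is then suboptimal. With $p=0$, $H(\theta)$ is the binary entropy of $1/(1+e^{1/\theta})$, so optimality sets in at a finite critical value $\kappa_c$.

*Theorem 4:* Fix $\{\gamma_i\}$ satisfying Assumption 2, and discount factors $\alpha_T\in[1/2,1]$. The average cost over $T$ steps converges almost surely to $\lambda^*$ in every environment satisfying Assumption 1 if and only if
$$\alpha_T\to1\quad\text{and}\quad(1-\alpha_T)\log T\to\infty.$$

*Proof:* Sufficiency is the case $\kappa=\infty$ of Theorem 3. If the first condition holds and the second fails, apply Theorem 3 along a subsequence to Example 1 with $p>0$.

If the first condition fails, then $\beta\to b\in(0,1/2]$ along a subsequence. Take $K=1$ and states $0,1,2$ with costs $1,\,0,\,2+b$. At state 0, one action stays and the other moves to 1. The moves $1\to2\to0$ are forced. The total cost is
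$$T+b\,\#\{t\le T:X_t=2\}+O(1).$$
So $\lambda^*=1$, and optimality requires $X_t=0$ at all but $o(T)$ times.

Impossible contexts keep the value zero, so induction in (4) gives $\hat J\le V_\alpha$. If the scheme were optimal, Lemma 3 would thus give $1\le\beta V_\alpha(0)+o(1)$. But the policy that always moves shows that
$$V_\alpha(0)\le\frac1\beta-\frac{\alpha\,(1-\alpha(1+b))}{1-\alpha^3}.$$
Since $1-\alpha(1+b)\to b^2>0$, this is a contradiction. ∎

Near the short end of the admissible range of horizons, the zero initial values provide enough optimism for a nearly sharp rate.

*Theorem 5:* Let $\gamma\equiv0$, $\beta>0$ and $\beta\log\log T\to0$. For large $T$,
$$\mathbb E\Big[\frac1T\sum_{t=1}^Tg(X_t)\Big]-\lambda^*\le C\,\frac{(\log\log T)^4+1/\beta}{\log T}.$$
In Example 1 with $p>0$, the left side is at least $1/(C\log T)$ for all choices of $\alpha$ and $\{\gamma_i\}$.

*Proof:* Put $\ell=\log\log T$ and $M=\log^6T$. Call $t\in I^+$ thin if $k_t<M$, and thick otherwise. This is determined by the history through $A_t$. Since $k_t$ decreases along a segment, each segment consists of a thick interval followed by a thin one. Let $\Theta$ be the expected number of thin times.

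By (1), the expected total cost at thin times is at least $\lambda^*\Theta-C\bar n$. At a thin time, both $\hat J_t(v_t)$ and $\hat J_t(v_{t+1})$ are at most $C\ell$, by (4), (5) and greediness. By (7) and Lemma 2(b),
$$\mathbb E\sum_{\text{thin}}\mathrm{err}_t^2\le C\bar n\sum_{k<M}f(k)^2\le C\bar n\ell^4.$$
Summing (8) over the thin intervals and using the Cauchy-Schwarz inequality, we obtain
$$\lambda^*\Theta\le C\bar n\ell+C\beta\ell\,\Theta+C\sqrt{\Theta\,\bar n\ell^4}.$$
As $\beta\ell\to0$, it follows that $\Theta\le C\bar n\ell^4$.

By Lemma 2(b), with high probability $Y(v)\le C\log T$ for all visited $v$ of length at least $K$. On this event, (7) gives $\mathrm{err}(v,a)\le1/\log T$ whenever $N(va)\ge M$. We claim that on the same event, at all times up to $T$ and for all $v$ of length at least $K$ with state in $\mathbb S$,
$$d(v):=\hat J(v)-V_\alpha(v)\le\frac1{\beta\log T}.\tag{16}$$
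This is clear for unvisited contexts, and we proceed by induction toward the root. Let $v$ be visited, and let $a$ satisfy $\Delta_\alpha(v,a)=0$. If $N(va)<M$, then $\hat J(v)\le C\ell\le\lambda^*/(2\beta)\le V_\alpha(v)$. Otherwise, (4) and the induction hypothesis give $d(v)\le\alpha(1+1/\beta)/\log T\le1/(\beta\log T)$. This proves (16).

By (8) and the definition of $\Delta_\alpha$,
$$\mathbb E\sum_{\text{thick}}\Delta_\alpha(S_t,A_t)\le\mathbb E\sum_{\text{thick}}\big[d_t(v_t)-d_t(v_{t+1})+\beta d_t(v_{t+1})+\mathrm{err}_t\big].$$
The first two terms telescope to at most $C/\beta$ per segment. The last two add up to at most $2/\log T$ on the event above, and to at most $C\log T$ off it. The right side is therefore at most $C\bar n/\beta+CT/\log T$.

There are finitely many state-action pairs and $0\le\Delta_\alpha\to\Delta$, so $\Delta\le2\Delta_\alpha$ for large $T$. By (1),
$$\mathbb E\sum_{t=1}^T\big(g(X_t)-\lambda^*\big)=\mathbb E\sum_{t=1}^T\Delta(S_t,A_t)+O(1).\tag{17}$$
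Adding the contributions of the thick times, the thin times and the times outside $I^+$ proves the upper bound.

In Example 1, given the earlier phrases, a phrase reaches a specified context of length $L$ with probability at most $(1-p)^{L-1}$. There are at most $T$ phrases and $T$ visited contexts. With high probability, then, no phrase is longer than $C\log T$, and at least $T/(C\log T)$ phrases are completed. Each ends with a uniform action, for which $\Delta$ has conditional mean $(1-2p)/2$. The lower bound follows from (17). ∎

The choice $\beta=(\log\log T)^{-2}$ gives excess cost $O((\log\log T)^4/\log T)$ and uses no information about $P$ or $K$. Knowledge of $T$ is also unnecessary. Restart the scheme at the times $2^i$, with $\beta=(\log i)^{-2}$ for $i\ge5$. The constants do not depend on the initial state, and $\Delta\ge0$, so (17) gives the same bound at every large $T$.

## VI. Future Directions

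We have shown that the discount factor in the Lempel-Ziv scheme governs a temperature as well as a planning horizon. Several questions remain.

1) Can the factor $(\log\log T)^4$ in Theorem 5 be removed, for some schedule chosen without knowledge of the environment?
2) Does Theorem 2 extend to environments with hidden state? Lemma 5 holds for individual sequences, but Lemmas 1 and 2 use the finite order.
3) How large are the fluctuations in Theorem 2? The greedy rule balances counts rather than sampling actions, so they may differ from those of the Markov chain that it imitates.
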